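\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ag}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RP}{\mathrm{OPT}_{\mathrm{rp}}}

\begin{document}

\title{A Sharp Approximation Threshold for Unweighted\\ Rejection-proof Kidney Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When hospitals or countries merge their kidney exchange pools, each of them can refuse some of the proposed exchanges and rematch its own patients. A proposal is \emph{rejection-proof} if no agent gains by doing so. Blom, Smeulders and Spieksma proved that finding a largest rejection-proof solution is $\Sigma_2^p$-hard for every fixed maximum cycle length $K\ge3$ and every maximum chain length $L$. We determine the approximation factor up to which this hardness persists. We work in their model, where chains stay within one agent, and we count all transplants equally. Let $\rho=K-K/(2\max\{K,L\})$, which is $K-\frac12$ when $L\le K$. For fixed $K\ge3$ and $L\ge0$, approximation within any constant factor below $\rho$ is $\Sigma_2^p$-hard, even with two agents. On the other hand, for any number of agents, solving one ordinary weighted kidney exchange problem gives a rejection-proof solution within a factor $\rho$ of the social optimum. The same arguments show that the worst-case price of rejection-proofness is exactly $\rho$.
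\end{abstract}

\section{Introduction}
A kidney patient whose willing donor is incompatible can still obtain a transplant through a kidney exchange program \citep{Roth2004}. Such a program arranges patient-donor \emph{pairs} in cycles, in which each donor gives to the next patient, and in chains started by non-directed donors (NDDs). Cycles are limited to $K$ transplants and chains to $L$ transplants. Larger pools admit more exchanges, so hospitals and countries, called \emph{agents}, have reason to merge their pools. An agent cares mainly about its own patients, however, and may be poorly served by a solution that maximizes the total.

\citet{Blom2022} model this conflict by letting an agent reject any part of a proposed solution and then form new exchanges within its own pool. They call a solution \emph{rejection-proof} if no agent can profit in this way. Their main theorem states that, for fixed $K\ge3$ and any $L$, it is $\Sigma_2^p$-complete to decide whether some rejection-proof solution reaches a given value. Their reduction uses two agents and counts all transplants equally. Ordinary kidney exchange is only NP-hard \citep{Abraham2007} and is routinely solved by integer programming. The theorem thus says that polynomially many calls to such a solver will not yield a best rejection-proof solution, unless the polynomial hierarchy collapses. It does not say how close such calls can get, since its reduction establishes a gap of only a few transplants.

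Related work has treated exact algorithms and other stability requirements. \citet{Jansen2025} give a polynomial kernel for the problem with cycles only, and a fixed-parameter algorithm that is optimal under the Exponential Time Hypothesis. For pairwise exchanges, \citet{Carvalho2017} and \citet{Carvalho2023} compute socially optimal equilibria of a closely related game in polynomial time. \citet{Ashlagi2014} study \emph{individual rationality}, the weaker requirement that each agent does at least as well as it would alone. For $K\ge3$ and no chains, they show that it costs a factor of exactly $K-1$ in the worst case. Rejection-proofness therefore costs at least $K-1$. We know of no earlier determination of its worst-case cost, and of no earlier $\Sigma_2^p$-hardness result for approximating the best rejection-proof solution within a constant factor.

In this paper, we answer both questions for every fixed $K\ge3$ and $L\ge0$, when all transplants count equally. The answer to both is the number
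\begin{equation}\label{eq:rho}
\rho=K-\frac{K}{2M},\qquad\text{where } M=\max\{K,L\}.
\end{equation}
A single weighted kidney exchange problem gives a rejection-proof solution within a factor $\rho$ of the social optimum. In the other direction, it is $\Sigma_2^p$-hard to distinguish two-agent instances in which a rejection-proof solution serves a fraction $1-\varepsilon$ of all patients from those in which none serves more than a fraction $1/\rho+\varepsilon$. For example, if $K=3$ and $L\le3$, then $40\%$ of the optimum can be guaranteed with an NP oracle, while guaranteeing $41\%$ is $\Sigma_2^p$-hard. Without chains, the worst-case cost of rejection-proofness is $K-\frac12$, strictly more than that of individual rationality.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:pot} presents the mechanism and proves its guarantee. Section~\ref{sec:hard} states the hardness theorem, derives its consequences and explains the idea of the reduction. Section~\ref{sec:disc} contains a discussion, and the full reduction is given in the Appendix.

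\section{Preliminaries and Notation}\label{sec:prelim}
We use the model of \citet{Blom2022} with unit transplant values. An instance is a directed graph $G=(V,A)$ whose vertices are partitioned into sets $V^i$, one for each agent $i\in\Ag$. Each vertex is a pair or an NDD, and $P$ denotes the set of all pairs. An \emph{exchange} is either a directed cycle of at most $K$ pairs, or a \emph{chain}: a directed path consisting of an NDD followed by between $1$ and $L$ pairs, all belonging to the same agent as the NDD. An exchange contained in $V^i$ is \emph{internal} to agent $i$. All other exchanges are \emph{shared}, and they are necessarily cycles.

For an exchange $e$, let $w_e$ be the number of its pairs, and let $w_e^i$ be the number of its pairs in $V^i$. Thus $1\le w_e\le M$. A \emph{solution} is a set $X$ of vertex-disjoint exchanges. We write $w(X)=\sum_{e\in X}w_e$ and $w^i(X)=\sum_{e\in X}w^i_e$. Finally, $[k]=\{1,\dots,k\}$.

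\subsection{Rejection strategies}
A \emph{rejection strategy} of agent $i$ against a solution $X$ is a solution $S$ in which every exchange is either internal to $i$, or a shared cycle of $X$ that meets $V^i$. One such strategy is to \emph{accept}, that is, to take exactly the exchanges of $X$ that meet $V^i$.

\subsection{Rejection-proofness}
\begin{definition}[\citealp{Blom2022}]
A solution $X$ is rejection-proof if $w^i(S)\le w^i(X)$ for every agent $i$ and every rejection strategy $S$ of $i$ against $X$. A mechanism is rejection-proof if it always returns a rejection-proof solution.
\end{definition}

Let $\OPT$ be the largest value of a solution (the \emph{social optimum}), and let $\RP$ be the largest value of a rejection-proof solution. The problem of finding a rejection-proof solution of value $\RP$ is called MaxRP-KEP. An $\alpha$-approximation for it is a rejection-proof solution of value at least $\RP/\alpha$. For given $K$ and $L$, the \emph{price of rejection-proofness} is the supremum of $\OPT/\RP$ over all instances that contain an exchange.

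\section{Maximum potential solutions}\label{sec:pot}
In this section, we show that the factor $\rho$ is attainable. The mechanism gives full credit to internal transplants, but only one unit of credit to each shared cycle. Put $\Phi_e=w_e$ if $e$ is internal and $\Phi_e=1$ if $e$ is shared, and let $\Phi(X)=\sum_{e\in X}\Phi_e$. For pairwise exchanges, this is the potential function that \citet{Carvalho2017} use for their two-player game.

\begin{definition}[Maximum Potential, MaxPot]
The MaxPot mechanism returns a solution $X$ that maximizes $\Phi(X)$ and, subject to this, maximizes $w(X)$.
\end{definition}

This is an ordinary kidney exchange problem in which exchange $e$ has weight $(|V|+1)\Phi_e+w_e$. For fixed $K$ and $L$, it is an integer program of polynomial size, and it can be solved in polynomial time with an NP oracle.

\begin{theorem}\label{th:upper}
For all $K\ge2$ and $L\ge0$, any number of agents and unit transplant values, MaxPot is rejection-proof and returns a solution of value at least $\OPT/\rho$.
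\end{theorem}
\begin{proof}
Let $X$ be the solution returned. Suppose that agent $i$ has a rejection strategy $S$ with $w^i(S)>w^i(X)$, and that $S$ omits $k$ of the shared cycles of $X$ that meet $V^i$. Each omitted cycle contains a pair of $i$, so the internal exchanges of $i$ cover at least $k+1$ more pairs in $S$ than in $X$. Adding to $S$ the exchanges of $X$ that avoid $V^i$ gives a solution of potential at least $\Phi(X)+1$. This is impossible, so $X$ is rejection-proof.

Let $O$ be a social optimum. Form the bipartite graph on $X\setminus O$ and $O\setminus X$ in which two exchanges are adjacent if they intersect. It suffices to prove $w(O')\le\rho\,w(X')$ for each connected component, with sides $X'\subseteq X$ and $O'\subseteq O$. The set $(X\setminus X')\cup O'$ is a solution, so $\Phi(O')\le\Phi(X')$. If equality holds, the tiebreak gives $w(O')\le w(X')$ and we are done. Writing $W=w(X')$, we may therefore assume that
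\begin{equation}\label{eq:strict}
\Phi(O')\le\Phi(X')-1\le W-1 .
\end{equation}

Let $O'$ consist of $s$ shared and $a$ internal exchanges, and put $d=W-s$. By \eqref{eq:strict}, $d\ge1$. Each edge of the component comes from a vertex of $G$ covered by both sides, and different edges come from different vertices. At most $W$ of these vertices are pairs, and at most $a$ are NDDs. Connectivity gives $|X'|+s+a-1\le W+a$, and hence
\[
d+1\ge|X'|\ge W/M .
\]
The inequality $(K-2)(d-1)\ge0$ is equivalent to $1+(K-1)d\ge K(d+1)/2$. Using \eqref{eq:strict} once more, we obtain
\[
w(O')\le\Phi(O')+(K-1)s\le KW-\bigl(1+(K-1)d\bigr)\le KW-\frac{KW}{2M}=\rho W. \qedhere
\]
\end{proof}

The MaxInt mechanism of \citet{Blom2022}, which first maximizes the number of internal transplants, does not achieve this factor. Take one internal $K$-cycle, and place each of its vertices on a further $K$-cycle with $K-1$ new pairs of a second agent. The shared cycles cover all $K^2$ pairs and so form a rejection-proof solution, but MaxInt obtains only $K$ transplants.

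\section{Approximating maximum rejection-proof solutions}\label{sec:hard}
Our main result shows that the guarantee of MaxPot is best possible, even when it is measured against $\RP$ rather than $\OPT$. We reduce from the following problem, which is $\Sigma_2^p$-complete \citep{Stockmeyer1976}.

\medskip
\noindent\textbf{Problem:} Adversarial SAT\\
\textbf{Instance:} a Boolean formula $\varphi(x,y)$ in two vectors of variables.\\
\textbf{Question:} is there an $x$ such that $\varphi(x,y)$ is false for every $y$?

\begin{theorem}\label{th:main}
Fix $K\ge3$, $L\ge0$ and $\varepsilon>0$. Given an instance $\varphi$ of Adversarial SAT, one can construct in polynomial time a kidney exchange instance with two agents and unit transplant values such that $\OPT\ge(1-\varepsilon)|P|$ and
\begin{enumerate}[label=(\alph*)]
\item if $\varphi$ is a YES-instance, then $\RP\ge(1-\varepsilon)|P|$;
\item if $\varphi$ is a NO-instance, then $\RP\le(1/\rho+\varepsilon)|P|$.
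\end{enumerate}
\end{theorem}

The proof is in the Appendix. Choosing a target value between the two bounds recovers the hardness theorem of \citet{Blom2022}, for the same $K$ and $L$ and the same number of agents.

\begin{corollary}\label{cor:threshold}
Fix $K\ge3$ and $L\ge0$, and assume unit transplant values.
\begin{enumerate}[label=(\alph*)]
\item A $\rho$-approximation for MaxRP-KEP can be computed in polynomial time with an NP oracle. For any constant $1\le\alpha<\rho$, computing an $\alpha$-approximation is $\Sigma_2^p$-hard, so it cannot be done with these resources unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$.
\item The price of rejection-proofness equals $\rho$.
\end{enumerate}
Both statements also hold when instances are restricted to two agents.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper}. Given $\alpha<\rho$, choose $\varepsilon$ with $(1-\varepsilon)/\alpha>1/\rho+\varepsilon$. The value of an $\alpha$-approximation then distinguishes the two cases of Theorem~\ref{th:main}. Moreover, any NO-instance is mapped to an instance with $\OPT/\RP>\alpha$.
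\end{proof}

\subsection{Idea of the reduction}
Almost all vertices of the instance lie in many identical \emph{units}. A unit yields $K(2M-1)$ transplants through shared cycles, one of which is called its \emph{connector}. If the connector is absent, both agents fall back on internal exchanges, and the unit yields $2M$ transplants. The ratio of these numbers is $\rho$. On its own, a unit gives neither agent any reason to reject. We must therefore destabilize nearly all units while adding only a small fraction of extra vertices.

To this end, we index the units so that they form sets $Y_j$ and $Z_j$, each containing a small fraction of all units. Agent 1 can cover its extra vertices only if, for some $j$, connectors are used in $Y_j$ but not in $Z_j$. Agent 2 can cover its extra vertices only if there is no such $j$. Whenever a proposal contains many connectors, agent 2 can reach its goal by rejecting some of them. Once agent 2 has reached its goal, agent 1 can reach its own by rejecting one more connector, provided that it can also satisfy $\varphi$ for a vector $x$ chosen by the mechanism. A proposal with many connectors can thus be rejection-proof only if some $x$ makes $\varphi$ unsatisfiable.

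Several ingredients have earlier sources. Attaching shared cycles to the vertices of an internal cycle is the idea behind the lower bound of \citet{Ashlagi2014}. Letting the proposal choose $x$ and a rejecting agent choose $y$ follows \citet{Blom2022}. \citet{Jansen2025} also use nearly complete covers to constrain the possible rejections. To encode circuits, we use exactly-one constraints \citep{Schaefer1978} and a version of the truth-setting rings in the classical reduction to three-dimensional matching \citep{Garey1979}.

\section{Discussion}\label{sec:disc}
For unit values and fixed $K\ge3$ and $L$, the price of rejection-proofness coincides with the best approximation factor available with an NP oracle, assuming $\Sigma_2^p\ne\mathrm{P}^{\mathrm{NP}}$. Under this assumption, no such algorithm can guarantee a constant factor better than $\rho$, even on instances where a rejection-proof solution serves almost every patient. These are worst-case statements about highly structured graphs. They are compatible with the small average losses that \citet{Blom2022} observe on generated instances, and it would be useful to test MaxPot on those instances.

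The assumption on values matters for the positive result. The original model allows the social value of an exchange to differ from the agents' values. Suppose that agents still count transplants, but that in our construction connectors have social value $1$ and all other exchanges have social value $0$. The proof in the Appendix then gives $\RP\ge(1-2/m)n$ for YES-instances and $\RP\le5n/m$ for NO-instances, where $n$ is the number of units and $m$ is an arbitrarily large constant. In that setting, every constant factor is $\Sigma_2^p$-hard.

Our reduction needs cycles of length three. We leave open whether Theorem~\ref{th:upper} has a matching hardness result for $K=2$ and $L\ge2$.

\appendix
\section{Proof of Theorem~\ref{th:main}}
We first describe a gadget that simulates a circuit. We then construct the instance, determine the relevant packings of its gadgets, and prove the two cases of the theorem. Throughout, constants in $O(\cdot)$ depend only on $K$ and $L$.

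\subsection*{Control gadgets}
Let $\Pi$ be a set of pairs, called \emph{ports}. Consider a Boolean circuit with gates of fan-in two, with one output for each port and one further output that declares the input \emph{valid}. Each valid input determines the set of ports whose outputs are $1$. We say that the circuit \emph{describes} the family $\F$ of these sets. Its size is the number of its inputs and gates.

\begin{lemma}\label{lem:control}
Given a circuit of size $s$ describing $\F$, one can attach $O(s+|\Pi|)$ new pairs to $\Pi$ in polynomial time, using only arcs incident with new pairs, so that the following holds in every graph that has no other arcs at the new pairs and no chain containing one.
\begin{enumerate}[label=(\alph*)]
\item A cycle of length at most $K$ that contains a new pair consists of new pairs and at most one port. We call it a \emph{control cycle}.
\item For every $F\in\F$, there are disjoint control cycles that cover exactly the new pairs and $F$.
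\item If a solution leaves at most $K-2$ new pairs uncovered, then the set of ports covered by its control cycles belongs to $\F$.
\end{enumerate}
\end{lemma}
\begin{proof}
We express the circuit by constraints, each requiring exactly one variable of a given set to be true. Take a variable for each input and each gate. For a gate $c=f(a,b)$, add four variables $z_{00},z_{01},z_{10},z_{11}$ and the constraints
\[
\{z_{00},z_{01},z_{10},z_{11}\},\quad \{a,z_{00},z_{01}\},\quad \{b,z_{00},z_{10}\},\quad \{c\}\cup\{z_{\alpha\beta}:f(\alpha,\beta)=0\}.
\]
These hold exactly when $z_{ab}$ is the only true variable among the four and $c=f(a,b)$. Add also the constraint consisting of the validity output alone.

Create $K-1$ new pairs for each constraint. The \emph{tips} of a variable are the pairs of all constraints containing it, together with the ports of which it is the output. For a variable with $d$ tips, build a \emph{ring} from new vertices $s_k$ and new directed paths $R_k$ of $K-2$ vertices each, where $k$ runs modulo $(d+2)K$. Add arcs from $s_k$ and $s_{k+1}$ to the first vertex of $R_k$, and from the last vertex of $R_k$ to $s_k$ and $s_{k+1}$. For $k=K,2K,\dots,dK$, subdivide the arc from $R_k$ to $s_k$ by a tip, using each tip once. The cycle through $s_k$ and $R_k$, including its tip if it has one, is a \emph{true cycle}. The cycle through $s_{k+1}$ and $R_k$ is a \emph{false cycle}. All of these have length $K-1$ or $K$. The total number of new pairs is $O(s+|\Pi|)$.

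A cycle containing a new pair contains a ring vertex. A path through a ring between two different tips visits at least $K$ of the vertices $s_k$, and a cycle around the whole ring visits more than $K$ of them. Hence a cycle of length at most $K$ containing a ring vertex stays within that ring and one tip, and does not go around the ring. Each $R_k$ is entered only at its first vertex and left only at its last, so the cycle is a true or a false cycle. This proves (a).

For (b), extend a valid input to an assignment satisfying all constraints. In each ring, take all true cycles or all false cycles, according to the value of the variable.

For (c), note that each control cycle covers one vertex $s_k$ and one whole path of the same ring. If a ring is not completely covered, then at least one vertex $s_k$ and one whole path are uncovered, which makes $K-1$ pairs. So every ring is completely covered, and it therefore uses all its true cycles or all its false cycles. This defines an assignment. By disjointness, no constraint has two true variables. A constraint with no true variable would leave its $K-1$ pairs uncovered. Thus the assignment is the evaluation of the circuit on a valid input, and (c) follows.
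\end{proof}

\subsection*{Instance mapping}
Let $\varphi(x,y)$ be given, with $x=(x_1,\dots,x_\nu)$. Fix an integer $m\ge6$, to be chosen in terms of $K$, $L$ and $\varepsilon$, and put
\[
g=m^2,\qquad h=m^3,\qquad q=m^8 .
\]
We write $O_m(1)$ for a quantity bounded in terms of $m$, $K$ and $L$. Let $r=|\varphi|+r_0$, where $r_0\ge q+K$ is a sufficiently large constant depending on $m$, $K$ and $L$. The set of \emph{units} is
\[
\Omega=[q]\times\mathbb{Z}_g^{\,q}\times[r],\qquad n=|\Omega|=qg^qr .
\]
The unit $(k,z,c)$ has \emph{type} $(k,z)$ and \emph{copy number} $c$. For $j\in[q]$ and $J\subseteq[q]$, define
\[
Y_j=\{(k,z,c):k=j\},\qquad Z_j=\{(k,z,c):k\ne j,\ z_j=0\},\qquad Y_J=\bigcup_{j\in J}Y_j .
\]

We use two partitions of $\Omega$. A \emph{line} is a set $\{(k,z+\mu\mathbf{1},c):\mu\in\mathbb{Z}_g\}$, where $\mathbf 1$ is the all-ones vector. It contains at most one unit of each $Z_j$. A \emph{fibre} is a set $\{(k,z,c):k\in[q]\}$. It contains exactly one unit of each $Y_j$. Arrange each line as an $m\times m$ array and each fibre as an $m^4\times m^4$ array, so that the position of a unit depends only on its type. Arrange $\Omega$ itself as an array with one row per type and one column per copy number.

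The agents are $1$ and $2$. All vertices below are pairs unless stated otherwise.

\medskip\noindent\textbf{Unit gadgets.} For each $t\in\Omega$ and each agent $i$, create a directed path $v^i_{t,1}\to\dots\to v^i_{t,M}$ of pairs of $i$.
\begin{itemize}
\item If $L\le K$, add arcs from $v^i_{t,M}$ and from $v^i_{t,M-1}$ to $v^i_{t,1}$.
\item If $L>K$, add instead a new NDD of agent $i$ with an arc to $v^i_{t,1}$.
\end{itemize}
In both cases there is an internal exchange whose pairs are exactly $v^i_{t,1},\dots,v^i_{t,M}$, the \emph{full spine}, and one whose pairs are exactly $v^i_{t,1},\dots,v^i_{t,M-1}$, the \emph{short spine}.

For each $\ell<M$, add a $K$-cycle through $v^i_{t,\ell}$ and $K-1$ new pairs of the other agent. We call it a \emph{pendant} on the spine of $i$. Add also a $K$-cycle through $v^1_{t,M}$, $v^2_{t,M}$ and $K-2$ new pairs of agent 1. This is the \emph{connector} of $t$. The new pairs on pendants and connectors are called \emph{fillers}. The pendants and the connector of a unit partition its $K(2M-1)=2M\rho$ pairs. Figure~\ref{fig:unit} shows an example.

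\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,
 one/.style={circle,draw,fill=blue!20,inner sep=1pt,minimum size=3.5mm},
 two/.style={circle,draw,inner sep=1pt,minimum size=3.5mm}]
\node[one] (a1) at (-2.6,1) {$v^1_1$};
\node[one] (a2) at (-2.6,-1) {$v^1_2$};
\node[one] (a3) at (-1,0) {$v^1_3$};
\node[two] (b1) at (2.6,1) {$v^2_1$};
\node[two] (b2) at (2.6,-1) {$v^2_2$};
\node[two] (b3) at (1,0) {$v^2_3$};
\node[one] (c) at (0,1.2) {};
\node[two] (a1x) at (-4,1.5) {}; \node[two] (a1y) at (-4,0.5) {};
\node[two] (a2x) at (-4,-0.5) {}; \node[two] (a2y) at (-4,-1.5) {};
\node[one] (b1x) at (4,1.5) {}; \node[one] (b1y) at (4,0.5) {};
\node[one] (b2x) at (4,-0.5) {}; \node[one] (b2y) at (4,-1.5) {};
\foreach \s in {a,b}{
 \draw[->,very thick] (\s1) to[bend left=15] (\s2);
 \draw[->,very thick] (\s2) to[bend left=15] (\s1);
 \draw[->,very thick] (\s2) -- (\s3);
 \draw[->,very thick] (\s3) -- (\s1);}
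\foreach \s in {a1,a2,b1,b2}{
 \draw[->] (\s) -- (\s x); \draw[->] (\s x) -- (\s y); \draw[->] (\s y) -- (\s);}
\draw[->] (a3) -- (b3); \draw[->] (b3) -- (c); \draw[->] (c) -- (a3);
\end{tikzpicture}
\caption{A unit for $K=3$ and $L\le3$, with the index $t$ omitted. Shaded pairs belong to agent 1. Bold arcs form the spines, and the middle triangle is the connector.}
\label{fig:unit}
\end{figure}

\medskip\noindent\textbf{Selector gadgets.} Consider an array of distinct pairs of one agent. A \emph{selector} on this array consists of new pairs of that agent: a \emph{row vertex} for each row, a \emph{column vertex} for each column, and a directed path of $K-3$ \emph{middle vertices}. Every row vertex has an arc to the first middle vertex, and the last middle vertex has an arc to every column vertex. If $K=3$, every row vertex instead has an arc to every column vertex. Each entry of the array has an arc to its row vertex and an arc from its column vertex. Each entry thus lies on a $K$-cycle through the selector, its \emph{selector cycle}. We use selectors in two ways.
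\begin{itemize}
\item A \emph{scanner} of agent $i$ on a line or fibre $B$ is a selector on the array $(v^i_{t,M})_{t\in B}$.
\item A \emph{pointer} of agent $i$ consists of one selector on the array $(v^i_{t,\ell})_{t\in\Omega}$ for each $\ell\in Q$, where $Q=[M-1]$ if $L\le K$ and $Q=\{M-1\}$ if $L>K$.
\end{itemize}
Agent 1 has one scanner on each line, and $K-1$ pointers. Agent 2 has one scanner on each line, $h$ scanners on each fibre, and $q+K-1$ pointers.

\medskip\noindent\textbf{Variable gadgets.} For each $a\in[\nu]$, create two \emph{literal vertices} $\lambda_{a,0},\lambda_{a,1}$ of agent 1, a filler $f^1_a$ of agent 1 and a filler $f^2_a$ of agent 2. Add the two \emph{literal cycles} $f^1_a\to\lambda_{a,b}\to f^2_a\to f^1_a$ for $b\in\{0,1\}$. A solution contains at most one of the two. Put $\Lambda(x)=\{\lambda_{a,x_a}:a\in[\nu]\}$.

\medskip\noindent\textbf{Plans.} Give agent 1 a further $K-1$ \emph{penalty vertices}, so far without arcs. The \emph{ports} of an agent are its row, middle, column, literal and penalty vertices. A \emph{plan} specifies a set of \emph{scanned} units and a list of \emph{marked} units, in which repetitions are allowed. There are three kinds.
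\begin{itemize}
\item A \emph{passive plan} of agent 1 consists of any set $\Lambda$ of literal vertices. It scans and marks nothing.
\item An \emph{active plan} of agent 1 consists of an index $j\in[q]$, a list of $K-1$ marked units in $Y_j$, an assignment $(x,y)$ satisfying $\varphi$, and a set $\Lambda\subseteq\Lambda(x)$. It scans $Z_j$.
\item A plan of agent 2, which we always call active, consists of a set $J\subseteq[q]$ with $|J|\le h$, an index $j^*\in[q]\setminus J$, and the following marked units:
\begin{enumerate}[label=(\roman*)]
\item a unit $t^*\in Z_{j^*}\setminus Y_J$;
\item for each $j\in[q]\setminus(J\cup\{j^*\})$, a unit of $Z_j\setminus(Y_J\cup Z_{j^*})$;
\item $K-1$ units of $Y_{j^*}$.
\end{enumerate}
It scans $(Y_J\cup Z_{j^*})\setminus\{t^*\}$.
\end{itemize}
No plan both scans and marks the same unit.

A plan assigns its marked units to the agent's pointers in the order listed, one to each pointer. For agent 2, the $\ell$-th scanner of each fibre is assigned the fibre's unit in $Y_j$, where $j$ is the $\ell$-th smallest element of $J$, for $\ell\le|J|$. Every other scanned unit, for either agent, is assigned to the scanner of its line. Each scanner and pointer receives at most one unit. Its selector cycles at that unit are the \emph{prescribed cycles} of the plan.

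A port is \emph{open} if it lies on a prescribed cycle, or belongs to $\Lambda$, or is a penalty vertex and the plan is passive. All other ports of the agent are \emph{closed}.

\begin{lemma}\label{lem:size}
Each agent has $O(n/m)$ ports. The family of the sets of closed ports of its plans is described by a circuit of size $O(n/m)$, which can be constructed in polynomial time for fixed $m$.
\end{lemma}
\begin{proof}
Line scanners contribute $O((n/g)m)=O(n/m)$ ports, and fibre scanners contribute $O(h(n/q)m^4)=O(n/m)$. The other ports number $O(qr)+O_m(1)$. We have $r\le qr=n/g^q\le n/m$, and terms $O_m(1)$ are at most $r$ when $r_0$ is large enough.

The \emph{outline} of a plan records whether it is active, its indices $j$ or $(J,j^*)$, and the types of its marked units. There are $O_m(1)$ outlines. The circuit takes as input an outline and, for each pointer, a vector in $\{0,1\}^r$ with a single $1$, which indicates a copy number. For agent 1, it also takes $x$, $y$ and the indicator vector of $\Lambda$. Membership in $Y_j$ and $Z_j$ depends only on types. Hence $O_m(1)+O(qr)+O(|\varphi|)$ gates suffice to check that the input encodes a plan.

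Whether a given port is closed depends only on the outline and on at most one further input bit. For a column vertex of a pointer, this is the bit of that pointer and column. For a vertex of a line scanner of agent 2, it is the bit of the first pointer, which holds $t^*$, at the copy number of the line. For a literal vertex, it is its indicator bit. Other ports need no further bit. We compute all Boolean functions of the outline once, with $O_m(1)$ gates. Each port then needs $O(1)$ further gates.
\end{proof}

To finish the construction, apply Lemma~\ref{lem:control} to the circuit of each agent, and give the new pairs to that agent. Let $\sigma$ be the number of pairs outside the unit gadgets. By Lemmas~\ref{lem:control} and~\ref{lem:size},
\begin{equation}\label{eq:size}
|P|=2M\rho\,n+\sigma,\qquad \sigma=O(n/m).
\end{equation}
For fixed $m$, the construction takes polynomial time.

\subsection*{Relevant gadget packings}
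We first check that the graph has no unintended exchanges.

\begin{lemma}\label{lem:exchanges}
The cycles of length at most $K$ are the control cycles, selector cycles, literal cycles, pendants and connectors, together with the full and short spines if $L\le K$. If $L\le K$, there are no chains. If $L>K$, every chain is an initial segment of a full spine, or a short spine followed by a row vertex of a pointer.
\end{lemma}
\begin{proof}
NDDs exist only if $L=M>K$. A chain stays within one agent, so it cannot enter the fillers of a pendant. Since $Q=\{M-1\}$, it must follow its spine up to $v^i_{t,M-1}$, unless it stops earlier. It then has at most one step left, to $v^i_{t,M}$ or to a row vertex of a pointer. In particular, no chain contains a new pair of a control gadget, so Lemma~\ref{lem:control} applies.

Consider a cycle of length at most $K$ that is not a control cycle. If it meets a selector, it passes through a row vertex, all middle vertices and a column vertex. It then has room for only one more vertex, which must be the array entry in that row and column. If it meets no selector, it lies in a single unit gadget or variable gadget, and the only cycles of these gadgets are the listed ones.
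\end{proof}

For a solution $S$, let $T(S)\subseteq\Omega$ be the set of units whose connectors belong to $S$. Let $u^i(S)$ be the number of pairs of agent $i$, other than fillers, that $S$ leaves uncovered. Define the \emph{cost} of a rejection strategy $S$ of agent $i$ against $X$ as
\[
c(S)=u^i(S)+\bigl|\{\text{fillers of agent $i$ covered by $X$ but not by $S$}\}\bigr| .
\]
Fillers lie only on shared cycles, so every filler covered by $S$ is covered by $X$. Therefore $w^i(S)-w^i(X)=u^i(X)-c(S)$, and
\begin{equation}\label{eq:cost}
X\text{ is rejection-proof}\iff c(S)\ge u^i(X)\text{ for both agents $i$ and all their strategies $S$ against $X$.}
\end{equation}

We say that $S$ \emph{follows} a plan of agent $i$ if the ports of $i$ covered by control cycles of $S$ are exactly the closed ports of that plan. The next lemma shows that a solution with small $u^i$ follows a plan, and that this plan gives information about its connectors.

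\begin{lemma}\label{lem:read}
Every solution $S$ with $u^i(S)\le K-2$ follows an active plan of agent $i$ such that
\begin{enumerate}[label=(\alph*)]
\item no scanned unit belongs to $T(S)$;
\item at most $u^i(S)$ entries of the list of marked units lie outside $T(S)$;
\item if $u^i(S)=0$, the marked units are distinct.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:control}(c), $S$ follows a plan. A passive plan would leave all $K-1$ penalty vertices uncovered, so the plan is active. A selector cycle of agent $i$ in $S$ can use only open ports, and is therefore prescribed.

Consider the scanner assigned to a scanned unit $t$. No chain meets a scanner, so its $K-1$ open ports are all uncovered unless its prescribed cycle belongs to $S$. That cycle thus belongs to $S$. It covers $v^i_{t,M}$ and excludes the connector of $t$, which proves (a).

Now consider a pointer assigned to a marked unit $t$, and its prescribed cycle through $v^i_{t,M-1}$. If this cycle is not in $S$, then its column vertex is uncovered, since no chain contains a column vertex. If it is in $S$, then the full spine of $i$ at $t$ is not. As $t$ is not scanned, $v^i_{t,M}$ is then uncovered unless $t\in T(S)$. So each pointer whose unit is outside $T(S)$ accounts for an uncovered pair that is not a filler. Pointers whose cycles at position $M-1$ are in $S$ have distinct units, by disjointness. Hence these uncovered pairs are distinct, which proves (b). If $u^i(S)=0$, then all prescribed cycles at position $M-1$ are in $S$, which proves (c).
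\end{proof}

Conversely, an agent can carry out any plan that is compatible with the proposal.

\begin{lemma}\label{lem:execute}
Let $X$ be a solution, and consider an active plan of agent $i$ whose marked units are distinct and belong to $T(X)$. If $i=1$, let $j$ be its index, and assume that $\Lambda$ is the set of literal vertices on literal cycles of $X$. Then agent $i$ has a rejection strategy against $X$ of cost $(K-2)|Z_j\cap T(X)|$ if $i=1$, and of cost $0$ if $i=2$.
\end{lemma}
\begin{proof}
Take the prescribed cycles, and the control cycles that Lemma~\ref{lem:control}(b) provides for the closed ports. From $X$, keep all literal cycles and all pendants on the other agent's spines. Cover the remaining pairs on the spines of $i$ as follows.
\begin{itemize}
\item At a scanned unit, take the short spine.
\item At a marked unit $t$, keep the connector. If $L>K$, also take the chain ending at $v^i_{t,M-2}$.
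\item At any other unit of $T(X)$, keep the connector and take the short spine.
\item At every remaining unit, take the full spine.
\end{itemize}
These exchanges are disjoint, and they cover all pairs of $i$ that are not fillers. The only fillers of $i$ that are lost lie on connectors of scanned units in $T(X)$. A connector has $K-2$ fillers of agent 1 and none of agent 2.
\end{proof}

Agent 2 has such a plan whenever the proposal contains many connectors.

\begin{lemma}\label{lem:dense}
For every $T\subseteq\Omega$ with $|T|>5n/m$, agent 2 has a plan whose marked units are distinct and belong to $T$.
\end{lemma}
\begin{proof}
Start with $J=\emptyset$. As long as $|J|<h$ and some $j\notin J$ satisfies $|(T\cap Z_j)\setminus Y_J|\le2n/g^2$, add such a $j$ to $J$.

Suppose that $|J|$ reaches $h$. At most $2hn/g^2$ units of $T\setminus Y_J$ lie in $\bigcup_{j\in J}Z_j$. Every other unit $(k,z,c)$ of $T\setminus Y_J$ has $z_j\ne0$ for all $j\in J$. Hence
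\[
\frac{|T|}{n}\le\frac hq+\frac{2h}{g^2}+\Bigl(1-\frac1g\Bigr)^h\le\frac1{m^5}+\frac2m+e^{-m}\le\frac4m,
\]
a contradiction. The process therefore stops with $|J|<h$ and
\begin{equation}\label{eq:rich}
|(T\cap Z_j)\setminus Y_J|>2n/g^2\qquad\text{for all }j\notin J .
\end{equation}

Since $|T\setminus Y_J|>4n/m$, some $j^*\notin J$ has $|T\cap Y_{j^*}|\ge4n/(mq)\ge r$. For $j\ne j^*$, we have $|Z_j\cap Z_{j^*}|\le n/g^2$. By \eqref{eq:rich}, each of the sets in items (i) and (ii) of the definition of a plan then contains more than $n/g^2\ge r$ units of $T$. We need at most $q+K-1\le r$ marked units, and each has at least $r$ candidates in $T$. They can thus be chosen distinct.
\end{proof}

The last lemma expresses the conflict between the two agents.

\begin{lemma}\label{lem:conflict}
Let $X$ be a solution with $u^2(X)=0$. Every rejection strategy of agent 1 against $X$ of cost at most $K-2$ omits a connector of $X$ and keeps all literal cycles of $X$. Moreover, $u^1(X)\ge K-1$.
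\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:read} to $X$ and agent 2. The resulting plan scans $Y_j$ for $j\in J$ and marks a unit of $Z_j$ for $j\notin J$. So for every $j\in[q]$,
\begin{equation}\label{eq:implication}
Y_j\cap T(X)\ne\emptyset\ \Longrightarrow\ Z_j\cap T(X)\ne\emptyset .
\end{equation}
Let $S$ be a strategy of agent 1 with $c(S)\le K-2$. By Lemma~\ref{lem:read}, it follows an active plan with some index $j$, where $Z_j\cap T(S)=\emptyset$ and at least one of the $K-1$ marked units lies in $Y_j\cap T(S)$. Since $T(S)\subseteq T(X)$, \eqref{eq:implication} shows that $S$ omits a connector of $X$. The fillers of this connector already contribute $K-2$ to the cost. Omitting a literal cycle of $X$ would lose a further filler $f^1_a$, so $S$ keeps them all.

Accepting $X$ has cost $u^1(X)$ and omits no connector. Hence $u^1(X)\ge K-1$.
\end{proof}

\subsection*{Correctness of the reduction}
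\begin{proof}[Proof of Theorem~\ref{th:main}]
The pendants and connectors together form a solution, so $\OPT\ge|P|-\sigma$.

\medskip
(a) Let $x$ be such that $\varphi(x,y)$ is false for all $y$. For agent 1, take the passive plan with $\Lambda=\Lambda(x)$. For agent 2, take a plan with distinct marked units, which exists by Lemma~\ref{lem:dense} with $T=\Omega$. Let $X$ consist of
\begin{itemize}
\item the control cycles given by Lemma~\ref{lem:control}(b) for these two plans, the prescribed cycles of agent 2, and the literal cycles through $\Lambda(x)$;
\item at each scanned unit, the full spine of agent 1 and the short spine of agent 2;
\item at each marked unit $t$, the connector, the short spine of agent 1 and, if $L>K$, the chain ending at $v^2_{t,M-2}$;
\item at every other unit, the connector and all pendants.
\end{itemize}
This is a solution with $u^2(X)=0$. Also $u^1(X)=K-1$, since the only uncovered pairs that are not fillers are the penalty vertices. At most $hn/q+n/g\le2n/m$ units are scanned, and at most $q+K-1\le n/m$ are marked. Hence $|T(X)|\ge(1-2/m)n$ and $w(X)\ge|P|-O(n/m)$.

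By \eqref{eq:cost}, $X$ is rejection-proof unless agent 1 has a strategy $S$ of cost at most $K-2$. By Lemma~\ref{lem:read}, such an $S$ follows an active plan, which includes an assignment $(x',y')$ satisfying $\varphi$. By Lemma~\ref{lem:conflict}, $S$ keeps the literal cycles through $\Lambda(x)$. The vertices of $\Lambda(x)$ are therefore open in this plan, so $\Lambda(x)\subseteq\Lambda(x')$ and $x'=x$. This contradicts the choice of $x$. Thus $\RP\ge|P|-O(n/m)$.

\medskip
(b) Suppose that for every $x$ there is a $y$ such that $\varphi(x,y)$ is true, and let $X$ be rejection-proof. We first show that
\begin{equation}\label{eq:sparse}
|T(X)|\le5n/m .
\end{equation}
If not, Lemmas~\ref{lem:dense} and~\ref{lem:execute} give agent 2 a strategy of cost $0$, and so $u^2(X)=0$ by \eqref{eq:cost}. By Lemma~\ref{lem:read}, $X$ follows a plan of agent 2 for which $Z_{j^*}\cap T(X)=\{t^*\}$ and $Y_{j^*}\cap T(X)$ contains $K-1$ distinct units.

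Let $\Lambda$ be the set of literal vertices on literal cycles of $X$. It contains at most one vertex of each variable gadget, so $\Lambda\subseteq\Lambda(x)$ for some $x$. Choose $y$ such that $\varphi(x,y)$ is true. Together with the index $j^*$ and the $K-1$ units just found, these data form an active plan of agent 1. Lemma~\ref{lem:execute} turns it into a strategy of cost $K-2$. But $u^1(X)\ge K-1$ by Lemma~\ref{lem:conflict}, which contradicts \eqref{eq:cost}. This proves \eqref{eq:sparse}.

Next, each agent has a strategy of cost at most $\sigma$. It keeps the connectors and literal cycles of $X$ and the pendants of $X$ on the other agent's spines, and it takes its short spines in $T(X)$ and its full spines elsewhere. Hence $u^i(X)\le\sigma$ for both agents.

Call a unit $t$ \emph{exceptional} if $t\in T(X)$, or if one of $v^1_{t,M}$ and $v^2_{t,M}$ is uncovered or lies on a selector cycle of $X$. The solution $X$ has at most $\sigma$ selector cycles, so there are at most $5n/m+3\sigma$ exceptional units. At every other unit, Lemma~\ref{lem:exchanges} shows that $X$ contains both full spines. These intersect the connector and all pendants of the unit, so exactly $2M$ of its pairs are covered. By \eqref{eq:size},
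\[
w(X)\le2Mn+2M\rho\Bigl(\frac{5n}{m}+3\sigma\Bigr)+\sigma\le\frac{|P|}{\rho}+O(n/m).
\]

All constants in the error terms $O(n/m)$ depend only on $K$ and $L$, and $n\le|P|$. Choosing $m$ large enough makes each of these terms at most $\varepsilon|P|$, which completes the proof.
\end{proof}

\end{document}
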